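# DENSITY AND FAILURE RATE ESTIMATION FOR LIFETIMES WHICH REMAIN ASSOCIATED GIVEN SURVIVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{X_n\}$ be a strictly stationary sequence of lifetimes with a marginal density, and suppose that it remains associated when any components are known to have survived to any ages. Marshall–Olkin shock models, monotone common stress models and additive load-sharing systems have this property. No joint density is assumed. If the covariances are summable, then at almost every age inside the range of the lifetimes the local empirical process converges to a Brownian motion, whenever $h_n\to0$ and $nh_n\to\infty$. Its variance is the i.i.d. variance times the mean number of simultaneous failures, a factor which can be estimated. Kernel estimators of the density and the failure rate, and the isotonic estimator of an increasing failure rate, have their i.i.d. limit laws up to this factor. If the covariances are bounded by $\rho_k\downarrow0$, the minimax integrated squared error for a failure rate of Hölder smoothness $s$ on a compact interval has order $\{(1+\rho_1+\dots+\rho_n)/n\}^{2s/(2s+1)}$. Summability is therefore exactly the condition for the i.i.d. rate in this class.

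*Key words and phrases:* Associated sequences, failure rate, kernel estimators, isotonic estimator, local empirical process, shock models, load sharing.

## 1. Introduction

Let $\{X_n,n\in\mathbb Z\}$ be a strictly stationary sequence of positive lifetimes. Write $f$, $F$, $\bar F=1-F$ and $r=f/\bar F$ for the density, distribution function, survival function and failure rate of $X_0$. A family of random variables is associated if any two bounded nondecreasing functions of finitely many of its members have nonnegative covariance.

Bagai and Prakasa Rao (1995) proposed kernel estimators of $f$ and $r$ for associated lifetimes. They had three sources of dependence in mind: the shocks of Marshall and Olkin (1967), a common stress, and the effect of a failure on neighbouring components. They studied strong consistency under exponential decay of the covariances, and asserted that the best bandwidth is of order $n^{-1/5}$, as for i.i.d. data. Their variance formula has a remainder of order $1/(nh_n^4)$ and does not yield this assertion. Related work includes Roussas (1991, 2000), Masry (2002) and Guessoum and Tatachak (2020). The limit laws known to us require regularity of the bivariate distributions, usually bounded densities, in addition to covariance conditions. Bivariate densities do not exist in a shock model. Oliveira (2002) allows mass on the diagonal, under an assumed decomposition of the bivariate laws, and finds its contribution to the variance.

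We ask whether the i.i.d. theory holds for these three kinds of system under a condition on the covariances alone. The answer rests on a property which they share. A *survival event* is an event $\{X_i>t_i,\ i\in I\}$ with $I$ finite. We call the lifetimes *associated given survival* if

(S) they are associated conditionally on each survival event of positive probability, including the sure event.

For binary variables this is the downward FKG property (van den Berg *et al.* (2006), Liggett (2006)). For a pair it implies the right corner set increasing property of Harris (1970).

Fix $T$ with $\bar F(T)>0$ and put $\gamma_k=\mathrm{Cov}(1\{X_0>T\},1\{X_k>T\})$. Our only quantitative assumption is

(B) $\sum_k\gamma_k<\infty$.

Under (S), this follows from $\sum_k\mathrm{Cov}(X_0,X_k)<\infty$. The main result, Theorem 3.1, is that under (S) and (B), near almost every age $x<T$, the empirical process behaves like a Brownian motion with variance $f(x)m(x)$, where

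$$m(x)=E[\#\{k:X_k=X_0\}\mid X_0=x].$$

Thus ties are the only feature of the dependence which persists locally, and ties are observed. We deduce the $n^{-1/5}$ bandwidth rule with its constant (Theorem 4.1) and confidence intervals which need no model for the dependence (Theorem 5.1). We also obtain the cube root limit law of Prakasa Rao (1970) for an increasing failure rate (Theorem 5.2). Anevski and Hössjer (2006) studied limits of this type for mixing and long-range dependent data. Theorem 5.3 gives the minimax rate for every monotone covariance bound tending to zero, with a lower bound in Marshall–Olkin models.

Donsker's theorem on $[0,T]$ also follows from (S) and (B). For comparison, Louhichi (2000) needs covariances $O(k^{-a})$ with $a>4$ under association alone. Demichev (2015) needs $a>(5+\sqrt{17})/4$ under a different strengthening of association.

The results are not claimed for all associated sequences, or for nonadditive load sharing. The exceptional set of ages can be nonempty (Remark 3.1).

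Our covariance inequality is a local version of that of Newman (1980). In form it resembles inequalities of Viennet (1997) and Dedecker and Prieur (2005), whose coefficients are here controlled by covariances. For shock models, related mixing bounds are due to Dombry and Eyi-Minko (2012). We also use the method of Bolthausen (1982), the demimartingale idea of Newman and Wright (1982), and the pathwise form of Doob's inequality (Acciaio *et al.* (2013)).

## 2. Preliminaries

We first check (S) in the models of interest. A density $p$ is MTP$_2$ if $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$. Such a density defines an associated vector (Karlin and Rinott (1980)).

PROPOSITION 2.1. *Condition* (S) *holds in each of the following cases.*

(i) *Shocks: $X_i=\inf\{\varphi(i):\varphi\in\Pi\}$, where $\Pi$ is a Poisson process of functions with values in $(0,\infty]$. This includes Marshall–Olkin models with time-dependent rates.*

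(ii) *Common stress: given $(\Theta_i)$, the $X_i$ are independent with failure rates $\lambda(t,\Theta_i)$ nondecreasing in $\Theta_i$. The $\Theta_i$ are either all equal or have* MTP$_2$ *finite-dimensional densities.*

(iii) *Additive load sharing with shocks: in a finite system with finite lifetimes, each set $I$ of components is destroyed at rate $\lambda_I(t)$. In addition, a failed component $j$ destroys a working component $i$ at rate $w_{ji}(t)$. The rates are deterministic and locally integrable. Weak limits of such systems with continuous marginals are included.*

(iv) *The finite-dimensional densities exist and are* MTP$_2$.

PROOF. (i) Conditioning on a survival event restricts $\Pi$ to the functions with $\varphi(i)>t_i$, $i\in I$, and leaves a Poisson process. The $X_i$ are nonincreasing functions of it. Such functions are positively correlated (Last and Penrose (2018), Theorem 20.4).

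(iv) Conditioning multiplies the density by functions of single coordinates, which preserves MTP$_2$.

(ii) For the same reason $(\Theta_i)$ stays associated after conditioning. Inverting the residual cumulative failure rate represents $X_i$ as a nondecreasing function of $-\Theta_i$ and an independent exponential variable.

(iii) We use the following theorem of van den Berg *et al.* (2006). In independent percolation on a finite directed graph, the set of vertices reachable from a vertex $o$ is associated, conditionally on its avoiding a given set.

Realize the rates by independent Poisson clocks, and divide $[0,1/\delta]$ into steps of length $\delta$. Join $(i,l)$ to $(i,l+1)$ always. Join $(j,l)$ to $(i,l+1)$ if the clock $w_{ji}$ rings in step $l$. If the clock $\lambda_I$ rings in that step, join $o$ to an auxiliary vertex which always leads to $(i,l+1)$ for all $i\in I$. Let $X_i^\delta$ be the first time at which $i$ is reached from $o$, capped at $1/\delta$.

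These variables are nonincreasing functions of the reachable set, and their survival events are avoidance events. So they satisfy (S). Finally $X^\delta\to X$ a.s. as $\delta\to0$, and (S) passes to weak limits with continuous marginals. □

*Remark 2.1.* Consider a translation invariant system of type (iii) on $\mathbb Z$. Let $q_k$ be the expected number of shocks in $[0,T]$ which hit both $0$ and $k$. Then (B) holds if $\sum_kq_k<\infty$ and $w=\sum_j\int_0^Tw_{j0}<\infty$.

Indeed, let $C_k$ be the set of components from which a chain of transfer clocks leads to $k$ before time $T$. Comparison with a branching process gives $E|C_k|\le e^w$. The events $\{X_0>T\}$ and $\{X_k>T\}$ can be coupled with independent copies unless independent versions of $C_0$ and $C_k$ meet or are joined by a shock. Hence $\sum_k\gamma_k\le e^{2w}(1+2\sum_kq_k)$.

Condition (S) is assumed from now on. The letter $c$ denotes a constant which may change from line to line. In this section it depends only on $\bar F(T)$.

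Let $\Psi$ be a bounded complex function of finitely many lifetimes. We say that $\Psi$ has *influences* $L_j$ if there are measures $\nu_j$ on $[0,T]$, of masses $L_j$, such that

$$|\Psi(y)-\Psi(x)|\le\sum_j\nu_j([x_j,y_j))\qquad\text{whenever }x\le y.$$

For example, let $g$ be left-continuous, of total variation $\|dg\|$, and zero outside $(0,T]$. Then $\sum_jg(X_j)$ has influences $\|dg\|$. Since $X_0$ has a density, we may always take such $g$ to be left-continuous.

LEMMA 2.1. *Let $A'\subset A$ be survival events with $P(A')>0$. If $\Psi$ is real and nondecreasing, then $E(\Psi|A')\ge E(\Psi|A)$. If $\Psi$ has influences $L_j$, then*

$$|E(\Psi|A')-E(\Psi|A)|\le\sum_jL_j\log\frac{P(X_j>T|A')}{P(X_j>T|A)}.\tag{2.1}$$

PROOF. The first assertion is (S) applied to $\Psi$ and $1_{A'}$. It shows that

$$\frac{P(X_j>y|A')}{P(X_j>y|A)}=\frac{P(A'|A,X_j>y)}{P(A'|A)}$$

is at least one and is nondecreasing in $y$. Since $1-1/z\le\log z$, for $y\le T$ the difference $P(X_j>y|A')-P(X_j>y|A)$ is at most the logarithm in (2.1).

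For every complex $z$ of modulus one, $\sum_j\nu_j([0,X_j))-\mathrm{Re}(z\Psi)$ is nondecreasing. Apply the first assertion to it and maximize over $z$. □

Lemma 2.1 shows that $R_k(s,t)=P(X_0>s,X_k>t)/\{\bar F(s)\bar F(t)\}$ is at least one and is nondecreasing in each argument. If $EX_0^2<\infty$, Hoeffding's identity gives

$$\mathrm{Cov}(X_0,X_k)=\iint\bar F(s)\bar F(t)\{R_k(s,t)-1\}\,ds\,dt\ \ge\ \gamma_k\{E(X_0-T)_+\}^2.\tag{2.2}$$

This proves that summable covariances imply (B).

For integers $a,j$ and $0\le t\le T$, define

$$G_{a,j}(t)=\log\frac{P(X_j>T\mid X_0>t,X_a>t)}{\bar F(T)},\qquad b_{a,j}=G_{a,j}'+G_{a,j}(T)f,\qquad b_j=b_{0,j}.$$

The function $G_{a,j}$ is absolutely continuous, because $X_0\wedge X_a$ has a density. It is nondecreasing by Lemma 2.1, and it vanishes at zero.

Since $1\{X_0>T\}+1\{X_a>T\}-1\{X_0\wedge X_a>T\}$ is nondecreasing, the covariance of $1\{X_0\wedge X_a>T\}$ with $1\{X_j>T\}$ is at most $\gamma_j+\gamma_{j-a}$. Therefore

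$$\int_0^Tb_{a,j}\le2G_{a,j}(T)\le\frac{2(\gamma_j+\gamma_{j-a})}{\bar F(T)^3}.\tag{2.3}$$

Under (B), the functions $b=\sum_jb_j$ and $\sum_jb_{a,j}$ are thus integrable on $(0,T)$.

LEMMA 2.2. *Let $\Psi$ have influences $L_j$. For every bounded Borel function $g$ vanishing outside $(0,T]$,*

$$|\mathrm{Cov}(g(X_0),\Psi)|\le\sum_jL_j\int|g|\,b_j.\tag{2.4}$$

*If $I_1,I_2$ are left-open, right-closed subintervals of $I=(u,v]\subset(0,T]$, then*

$$|\mathrm{Cov}(1\{X_0\in I_1,X_a\in I_2\},\Psi)|\le4\sum_jL_j\int_Ib_{a,j}.\tag{2.5}$$

PROOF. Put $\psi(t)=E(\Psi|X_0>t)$. Then

$$\mathrm{Cov}(1\{s<X_0\le t\},\Psi)=\{F(t)-F(s)\}\{\psi(s)-\psi(0)\}-\bar F(t)\{\psi(t)-\psi(s)\}.$$

By (2.1), the modulus is at most $\sum_jL_j\int_s^tb_j$. A complex measure dominated by a positive measure on intervals has its variation dominated by it. This gives (2.4).

For (2.5), put $A=\{X_0\wedge X_a>u\}$. The indicator is a signed sum of the indicators of four survival events $A_l$, with $\{X_0\wedge X_a>v\}\subset A_l\subset A$. The covariance equals

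$$\sum_l\pm P(A_l)\{E(\Psi|A_l)-E(\Psi|A)\}+P(X_0\in I_1,X_a\in I_2)\{E(\Psi|A)-E\Psi\}.$$

By Lemma 2.1, each difference in the sum is at most $\sum_jL_j\{G_{a,j}(v)-G_{a,j}(u)\}$ in modulus. The last term is at most $\{F(v)-F(u)\}\sum_jL_jG_{a,j}(T)$. □

We next prove a maximal inequality. Let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$, let $\bar F_n=1-F_n$, and put

$$M_i(t)=\frac{1\{X_i>t\}}{\bar F(t)},\qquad M(t)=\sum_{i=1}^nM_i(t)=\frac{n\bar F_n(t)}{\bar F(t)}.$$

For independent lifetimes $M$ is a martingale. In general we have the identity

$$E[\{M_i(t)-M_i(s)\}\Psi]=E(\Psi|X_i>t)-E(\Psi|X_i>s).\tag{2.6}$$

THEOREM 2.1. *Let $I=(u,v]\subset(0,T]$, $D(t)=M(t)-M(u)$ and $D^*=\sup_{t\in I}|D(t)|$. Write $F(I)=F(v)-F(u)$. For all $\lambda\ge0$ and integers $p\ge0$,*

$$E(D^*-\lambda)_+^2\le4E(|D(v)|-\lambda)_+^2+c\,n\,e_p(I),\tag{2.7}$$

*where*

$$e_p(I)=\sum_{|k|>p}\int_Ib_k+\sum_{|k|\le p}\{P(X_0\in I,X_k\in I,X_k\ne X_0)+F(I)^2\}.$$

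*In particular,*

$$E(D^*)^2\le c\,n\int_Ib.\tag{2.8}$$

PROOF. Take a grid $u=t_0<\dots<t_N=v$ and a sign $\varepsilon=\pm1$. Set $S_l=\varepsilon D(t_l)$ and $\phi_l=(\max_{m\le l}S_m-\lambda)_+$. Whenever $\phi_l>\phi_{l-1}$ we have $S_l-\lambda=\phi_l$. Summation by parts therefore gives

$$\sum_l\phi_{l-1}(S_l-S_{l-1})=\phi_N(S_N-\lambda)-\sum_l(\phi_l-\phi_{l-1})\phi_l\le\phi_N(S_N-\lambda)_+-\tfrac12\phi_N^2.$$

Using $xy\le x^2/4+y^2$, we get

$$\phi_N^2\le4(S_N-\lambda)_+^2-4\sum_i\sum_l\varepsilon\phi_{l-1}\Delta_lM_i,\tag{2.9}$$

where $\Delta_lM_i=M_i(t_l)-M_i(t_{l-1})$.

Fix $i$. Define $M^{(i)}$ and $\phi_l^{(i)}$ in the same way after deleting all components $j$ with $|j-i|\le p$. The variable $\varepsilon\phi_l^{(i)}+M^{(i)}(u)$ equals

$$\max\{\max_{m\le l}M^{(i)}(t_m)-\lambda,\ M^{(i)}(u)\}\quad\text{or}\quad\min\{\min_{m\le l}M^{(i)}(t_m)+\lambda,\ M^{(i)}(u)\},$$

according as $\varepsilon=1$ or $\varepsilon=-1$. In both cases it is nondecreasing in the lifetimes. By (2.6) and Lemma 2.1,

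$$\sum_lE[\varepsilon\phi^{(i)}_{l-1}\Delta_lM_i]\ge-\sum_lE[M^{(i)}(u)\Delta_lM_i]\ge-c\sum_{|k|>p}\int_Ib_k.$$

To restore the deleted components, observe that

$$|\Delta_lM_i|\le c\,[1\{t_{l-1}<X_i\le t_l\}+F(t_l)-F(t_{l-1})],$$

$$|\phi_{l-1}-\phi_{l-1}^{(i)}|\le c\sum_{|j-i|\le p}[1\{u<X_j\le t_{l-1}\}+F(I)].$$

The expected product, summed over $l$, is at most

$$c\sum_{|j-i|\le p}\{P(u<X_j<X_i\le v)+F(I)^2\}.$$

Insert these bounds in (2.9), add the results for the two signs, and refine the grid. This proves (2.7).

Finally, $D(v)$ has influences $2/\bar F(T)$, so (2.6) and (2.1) give $ED(v)^2\le cn\int_Ib$. Also $b_0\ge r\ge f$. Taking $\lambda=p=0$ in (2.7) proves (2.8). □

## 3. Local behaviour of the empirical process

Assume (S) and (B) throughout this section, and write $h=h_n$. Let $\tau_k$ and $\tau_{k,l}$ be densities on $(0,T)$ of the measures

$$P(X_0\in\cdot,\ X_k=X_0)\qquad\text{and}\qquad P(X_0\in\cdot,\ 0<|X_k-X_0|\le1/l).$$

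We take $\tau_0=f$. By (2.4), $P(X_0\in I,X_k\in I)\le F(I)^2+2\int_Ib_k$. Summing over fine partitions shows that $\tau_k\le2b_k$ a.e. Hence

$$\sigma^2(x)=\sum_k\tau_k(x)=f(x)m(x)$$

is integrable on $(0,T)$. Moreover, $\tau_{k,l}\to0$ a.e. as $l\to\infty$.

Call $x\in(0,T)$ *regular* if $b(x)$ and $\sigma^2(x)$ are finite, $\tau_{k,l}(x)\to0$ for each $k$, and $x$ is a Lebesgue point of each of the countably many integrable functions

$$b,\quad\tau_k,\quad\tau_{k,l},\quad\sum_{|k|>p}\tau_k,\quad\sum_{|k|>p}b_k,\quad\sum_jb_{a,j}.$$

Almost every $x$ is regular. The set of regular points does not depend on the kernel or the bandwidth.

At such a point, let $I_n=(x-u_0h,x+u_0h]$ with $u_0$ fixed and $h\to0$. Then

$$P(X_0\in I_n,X_k\in I_n,X_k\ne X_0)=o(h).\tag{3.1}$$

Indeed, for each $l$ the left side is eventually at most $\int_{I_n}\tau_{k,l}$.

LEMMA 3.1. *Let $x$ be regular and $h\to0$. Let $g$ have bounded variation and bounded support, and put $\xi_i=g((X_i-x)/h)$. Then*

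$$\frac1hE\xi_0\xi_k\to\tau_k(x)\int g^2,\qquad\frac1{nh}\mathrm{Var}\sum_{i=1}^n\xi_i\to\sigma^2(x)\int g^2.\tag{3.2}$$

*If $g$ is a step function and $nh\to\infty$, then for each fixed $k$,*

$$\frac1{nh}\sum_{i=1}^{n-|k|}\xi_i\xi_{i+|k|}\to\tau_k(x)\int g^2\quad\text{in }L^2.\tag{3.3}$$

PROOF. Choose $u_0$ so that $g$ vanishes outside $(-u_0,u_0]$. The first limit follows from (3.1) and the Lebesgue point property of $\tau_k$. Also $E|\xi_0|=O(h)$, and (2.4) gives

$$\limsup_n\frac1h\sum_{|k|>p}|\mathrm{Cov}(\xi_0,\xi_k)|\le c\sum_{|k|>p}b_k(x).$$

Letting $p\to\infty$ proves the second limit.

The sum in (3.3) has influences at most $2\|g\|_\infty\|dg\|$. Take it as $\Psi$ in (2.5). Its variance is then at most $cn\int_{I_n}\sum_jb_{|k|,j}=O(nh)$. Together with the first limit and $E\xi_0\xi_k=E\xi_0\xi_{-k}$, this proves (3.3). □

Define the local empirical process and the local count of ties by

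$$Z_n(u)=\sqrt{n/h}\,\{(F_n-F)(x+uh)-(F_n-F)(x)\},$$

$$\hat\sigma_n^2(x)=\frac1{2nh}\sum_{i,j=1}^n1\{X_i=X_j\in(x-h,x+h]\}.$$

The last sum is the sum of the squared numbers of simultaneous failures in the window.

THEOREM 3.1. *Suppose that* (S) *and* (B) *hold, $h_n\to0$ and $nh_n\to\infty$. At every regular point $x$, and so at almost every $x\in(0,T)$,*

$$Z_n\Rightarrow\sigma(x)W$$

*uniformly on compact intervals, where $W$ is a two-sided standard Brownian motion. Moreover, $\hat\sigma_n^2(x)\to\sigma^2(x)$ in $L^1$.*

PROOF. *Finite-dimensional distributions.* Take a step function $g$ in Lemma 3.1, and put

$$\eta_j=\frac{\xi_j-E\xi_j}{\sqrt{nh}},\qquad S=\sum_{j=1}^n\eta_j,\qquad S_j=\sum_{1\le l\le n,\ |l-j|\le p}\eta_l.$$

For fixed real $\theta$ and fixed $p$, Taylor's formula gives

$$E[Se^{i\theta S}]=\sum_jE[\eta_je^{i\theta(S-S_j)}]+i\theta E\Big[e^{i\theta S}\sum_j\eta_jS_j\Big]+O\Big(\sum_jE|\eta_j|S_j^2\Big).$$

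The function $e^{i\theta(S-S_j)}$ has influences $|\theta|\|dg\|/\sqrt{nh}$ at distances greater than $p$ from $j$, and zero influences elsewhere. By (2.4), the first term has upper limit at most $c|\theta|\sum_{|k|>p}b_k(x)$ in modulus.

Since $|S_j|=O((nh)^{-1/2})$ and $E|\eta_j|=O(\sqrt{h/n})$, the remainder tends to zero.

Removing the centring changes $\sum_j\eta_jS_j$ by $O(h)$ in $L^1$. Thus (3.3) shows that this sum converges in $L^1$ to $\sum_{|k|\le p}\tau_k(x)\int g^2$.

Letting $p\to\infty$, we obtain

$$E[Se^{i\theta S}]-i\theta\sigma^2(x)\Big(\int g^2\Big)Ee^{i\theta S}\to0.$$

The second moments of $S$ are bounded by (3.2). Hence every subsequential limit has a characteristic function $\chi$ with $\chi'(\theta)=-\theta\sigma^2(x)(\int g^2)\chi(\theta)$. This identifies the limit as normal. The Cramér–Wold device gives convergence of the finite-dimensional distributions.

*Tightness.*  Put $\tilde Z_n(u)=\{M(x)-M(x+uh)\}/\sqrt{nh}$. Then

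$$Z_n(u)=\bar F(x+uh)\tilde Z_n(u)+\{F(x+uh)-F(x)\}\frac{M(x)-n}{\sqrt{nh}}.$$

By (2.8), the last term is $O(\sqrt h)$ in $L^2$, uniformly for bounded $u$. It suffices to treat $\tilde Z_n$.

Its increment over $[u,u+\delta]$ converges, in law and in second moment, to $N\sim N(0,\omega^2\delta)$, where $\omega=\sigma(x)/\bar F(x)$. For $I=(x+uh,x+(u+\delta)h]$, relation (3.1) gives

$$\frac{e_p(I)}h\to\delta\sum_{|k|>p}b_k(x).$$

Apply (2.7), let $n\to\infty$, and then let $p\to\infty$. For $\lambda>0$ we get

$$\limsup_nP\Big(\sup_{0\le v\le\delta}|\tilde Z_n(u+v)-\tilde Z_n(u)|>2\lambda\Big)\le\frac{4E(|N|-\lambda)_+^2}{\lambda^2}\le\frac{12\omega^4\delta^2}{\lambda^4}.$$

A compact interval is covered by $O(1/\delta)$ such intervals. Letting $\delta\to0$ proves asymptotic equicontinuity.

*Ties.* The terms of $\hat\sigma_n^2(x)$ with $|i-j|>p$ have total expectation at most $\sum_{|k|>p}\tau_k(x)+o(1)$. In the other terms, (3.1) allows us to replace the indicator by $\xi_i\xi_j$ with $g=1_{(-1,1]}$, at a cost of $o(1)$ in $L^1$. Apply (3.3) and let $p\to\infty$. □

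*Remark 3.1.* The words "almost every" cannot be omitted. Fix $x\in(0,T)$ and let $\ell(t)=\lceil|t-x|^{-1/2}\rceil$. At time $t$, let each run of $\ell(t)$ consecutive components be destroyed at rate $1/\ell(t)$. Then $r\equiv1$ and

$$\log R_k(s,t)=\int_0^{s\wedge t}(1-|k|/\ell(y))_+\,dy.$$

Condition (B) holds because $\ell$ is locally integrable. However,

$$\mathrm{Var}\{M(x+h)-M(x)\}=\sum_{i,j}\{R_{i-j}(x+h,x+h)-R_{i-j}(x,x)\}\ge c\,nh\min(n,h^{-1/2}).$$

The variance of $Z_n(1)$ is therefore unbounded.

THEOREM 3.2. *Under* (S) *and* (B), *$\sqrt n(F_n-F)$ converges weakly, in the uniform metric on $[0,T]$, to a continuous centred Gaussian process. Moreover,*

$$\sup_{t\le T}|F_n(t)-F(t)|=o(n^{-1/2}\log^2n)\quad a.s.\tag{3.4}$$

PROOF. Repeat the first part of the preceding proof with $\xi_j=g(X_j)$ and normalization $\sqrt n$, where $g$ is a step function on $(0,T]$. By Lemma 2.2, the averages of $\xi_j$ and of $\xi_j\xi_{j+k}$ have variance $O(1/n)$. So $\sum_j\eta_jS_j\to\sum_{|k|\le p}\mathrm{Cov}(\xi_0,\xi_k)$ in $L^1$, and asymptotic normality follows as before.

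For tightness, partition $(0,T]$ into intervals $I$ of length at most $\delta$, and apply (2.7) to each. The limiting Gaussian terms add up to at most $c\lambda^{-2}\sum_I(\int_Ib)^2$, which tends to zero with $\delta$. Also

$$\sum_Ie_p(I)\le\sum_{|k|>p}\int_0^Tb_k+\sum_{|k|\le p}\{P(0<|X_k-X_0|\le\delta)+\max_IF(I)\}.$$

This tends to zero when first $\delta\to0$ and then $p\to\infty$.

Finally, put $\Delta_n=n\sup_{t\le T}|F_n-F|$. By (2.8), $E\Delta_n^2\le cn$, and the same bound holds for every block of $n$ consecutive observations. Decomposition into dyadic blocks gives $E\max_{n\le2^k}\Delta_n^2\le c(k+1)^22^k$. The Borel–Cantelli lemma yields (3.4). □

## 4. Kernel-type density estimator

Let $J=[\alpha,\beta]\subset(0,T)$ with $\alpha<\beta$, and consider

$$f_n(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big),$$

where the kernel satisfies

(A) $K$ has bounded variation, vanishes outside $[-1,1]$, and $\int K=1$.

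### 4.1 *Mean square error*

THEOREM 4.1. *Assume* (A) *and* (S). *If $h<\min(\alpha,T-\beta)$, then*

$$\int_J\mathrm{Var}f_n(x)\,dx\le\frac{4\|dK\|\,\|K\|_1}{\bar F(T)^3\,nh}\sum_{|k|<n}\gamma_k.\tag{4.1}$$

*If also* (B) *holds and $h\to0$, then*

$$nh\int_J\mathrm{Var}f_n(x)\,dx\to\int K^2\int_Jf(x)m(x)\,dx.\tag{4.2}$$

PROOF. By (2.4),

$$nh\,\mathrm{Var}f_n(x)\le\frac{\|dK\|}h\int\Big|K\Big(\frac{x-t}h\Big)\Big|\sum_{|k|<n}b_k(t)\,dt.$$

Integration and (2.3) give (4.1). Under (B), the right side is at most a convolution of $b$ which converges in $L^1(J)$. The left side is therefore uniformly integrable on $J$. It converges almost everywhere by (3.2), and (4.2) follows. □

Suppose in addition that $K$ is a symmetric density and that $f$ is twice continuously differentiable on $(0,T)$. The mean integrated squared error on $J$ is then

$$\frac1{nh}\int K^2\int_Jfm+\frac{h^4}4\Big(\int u^2K(u)\,du\Big)^2\int_J(f'')^2+o\Big(\frac1{nh}+h^4\Big).$$

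When $f''\not\equiv0$ on $J$, the leading terms are minimized by a bandwidth of order $n^{-1/5}$. If there are no ties, this is exactly the i.i.d. expansion.

### 4.2 *Asymptotic normality and uniform strong consistency*

THEOREM 4.2. *Assume* (A), (S), (B) *and $h\to0$.*

(i) *If $nh\to\infty$, then at every regular point $x$,*

$$\sqrt{nh}\,\{f_n(x)-Ef_n(x)\}\Rightarrow N\Big(0,\ f(x)m(x)\int K^2\Big).$$

(ii) *If $f$ is continuous on $(0,T)$ and $nh^2/\log^4n\to\infty$, then $\sup_J|f_n-f|\to0$ a.s.*

PROOF. The variable in (i) is $\int K(-u)\,dZ_n(u)$. After integration by parts, this is a continuous linear functional of $Z_n$ on $[-2,2]$. Apply Theorem 3.1.

The same integration gives $\sup_J|f_n-Ef_n|\le\|dK\|h^{-1}\sup_{t\le T}|F_n-F|$. Now (3.4) and the uniform convergence of $Ef_n$ to $f$ on $J$ prove (ii). □

## 5. Failure rate estimators

### 5.1 *The kernel-type estimator*

Let $r_n=f_n/\bar F_n$, the estimator of Bagai and Prakasa Rao (1995).

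THEOREM 5.1. *Assume* (A), (S), (B), *$h\to0$ and $nh\to\infty$. At every regular point $x$ with $f(x)>0$,*

$$\frac{\sqrt{nh}\,\bar F_n(x)}{\hat\sigma_n(x)\|K\|_2}\Big\{r_n(x)-\frac{Ef_n(x)}{\bar F(x)}\Big\}\Rightarrow N(0,1).\tag{5.1}$$

*Under the conditions of Theorem* 4.2(ii), *$\sup_J|r_n-r|\to0$ a.s.*

PROOF. The expression in braces is

$$\frac{f_n(x)-Ef_n(x)}{\bar F_n(x)}+Ef_n(x)\,\frac{\bar F(x)-\bar F_n(x)}{\bar F(x)\bar F_n(x)}.$$

The second term is $O_P(n^{-1/2})$ and is negligible. Theorems 3.1 and 4.2(i) give (5.1). The last assertion follows from Theorem 4.2(ii) and (3.4). □

The centring in (5.1) may be replaced by $r(x)$ if $f''$ is bounded near $x$, $\int uK(u)\,du=0$ and $nh^5\to0$. This gives an asymptotic confidence interval for $r(x)$ which uses only the unlabelled failure times.

### 5.2 *Increasing failure rate*

Let $\Lambda=-\log\bar F$ and $\Lambda_n=-\log\bar F_n$. Let $\hat r_n$ be the left derivative of the greatest convex minorant of $\Lambda_n$ on $[0,T]$. It is well defined with probability tending to one. Let $\zeta$ be the minimizer of $W(u)+u^2$.

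THEOREM 5.2. *Assume* (S) *and* (B), *and let $r$ be nondecreasing on $[0,T]$. At every regular point $x$ at which $r'(x)$ exists and is positive,*

$$n^{1/3}\{\hat r_n(x)-r(x)\}\Rightarrow\Big\{\frac{4r'(x)r(x)m(x)}{\bar F(x)}\Big\}^{1/3}\zeta.$$

PROOF. Put $h=n^{-1/3}$ and fix a real $z$. We have $\hat r_n(x)\le r(x)+zh$ exactly when the largest minimizer $u_n$ of

$$Y_n(u)=h^{-2}\{\Lambda_n((x+uh)-)-\Lambda_n(x)-r(x)uh\}-zu,\qquad x+uh\in[0,T],$$

is nonnegative. Now $\Lambda_n-\Lambda=-\log(M/n)$, and $M/n\to1$ uniformly on $[0,T]$. By Theorem 3.1, uniformly on compact intervals,

$$Y_n(u)\Rightarrow\omega W(u)+\tfrac12r'(x)u^2-zu,\qquad\omega^2=\frac{r(x)m(x)}{\bar F(x)}.\tag{5.2}$$

We check that $u_n$ is tight. Monotonicity of $r$ and $r'(x)>0$ give a constant $c_0>0$ with

$$\Lambda(t)-\Lambda(x)-r(x)(t-x)\ge c_0(t-x)^2,\qquad0\le t\le T.$$

Since $x$ is a Lebesgue point of the integrable function $b$, its integral over $[x-\delta,x+\delta]\cap[0,T]$ is at most $c\delta$ for all $\delta>0$. Hence (2.8) gives $E\sup_{|u|\le R}\tilde Z_n(u)^2\le cR$, the supremum being over $x+uh\in[0,T]$.

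On the event $\{\inf_{t\le T}M(t)\ge n/2\}$, the random part of $Y_n(u)$ is at most $2|\tilde Z_n(u-)|$ in modulus. Also $Y_n(u_n)\le Y_n(0)=0$ a.s. For large $j$, the probability that this event occurs and $2^j\le|u_n|\le2^{j+1}$ is therefore at most $c2^{-3j}$. This proves tightness.

By the argmax theorem (van der Vaart and Wellner (1996), Theorem 3.2.2), $u_n$ converges in law to the a.s. unique minimizer of the limit in (5.2). By Brownian scaling, that minimizer has the law of

$$z/r'(x)+\{2\omega/r'(x)\}^{2/3}\zeta.$$

Since $\zeta$ has a continuous symmetric law, $P(u_n\ge0)\to P(\{4r'(x)\omega^2\}^{1/3}\zeta\le z)$. □

### 5.3 *The minimax rate*

Fix $s,L>0$ and a nonincreasing sequence $\rho_k\to0$, $k\ge1$. Let $\mathcal P$ consist of the laws of stationary square integrable sequences such that:

- (S) holds, and $\mathrm{Cov}(X_0,X_k)\le\rho_k$ for all $k\ge1$;
- $0\le r\le2$ on $[0,\infty)$;
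- the derivative of $r$ of order $\lceil s\rceil-1$ is Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

Put $V_n=1+\sum_{k=1}^n\rho_k$.

THEOREM 5.3. *With the infimum taken over all estimators based on $X_1,\dots,X_n$,*

$$\inf_{\tilde r}\sup_{P\in\mathcal P}E\int_J(\tilde r-r)^2\ \asymp\ (V_n/n)^{2s/(2s+1)}\qquad(n\to\infty).$$

*The lower bound holds already for Marshall–Olkin models. In particular, the i.i.d. rate is attainable over $\mathcal P$ if and only if $\sum_k\rho_k<\infty$.*

PROOF. Put $h=(V_n/n)^{1/(2s+1)}$, which tends to zero.

*Upper bound.* On $\mathcal P$ we have $\bar F(T)\ge e^{-2T}$ and $E(X_0-T)_+\ge e^{-2T}/2$. So (2.2) gives $\sum_{|k|<n}\gamma_k\le cV_n$. The densities $f=re^{-\Lambda}$ lie in a fixed Hölder ball of order $s$ on $[0,T]$.

Choose $K$ satisfying (A), with vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Take $\tilde r=f_n/\max(\bar F_n,e^{-2T})$. Then

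$$|\tilde r-r|\le c\,(|f_n-f|+|\bar F_n-\bar F|)\quad\text{on }J.$$

By (4.1), (2.4) and the usual bias bound, the risk is at most $c\{h^{2s}+V_n/(nh)\}=2ch^{2s}$.

*Lower bound.* Write $V=V_n$. Put $d_\ell=\rho_\ell-\rho_{\ell+1}$ for $1\le\ell<n$, and $d_n=\rho_n$. Then $\sum_{\ell\ge k}d_\ell=\rho_k$ for $k\le n$, and $\sum_\ell\ell d_\ell=V-1$. For a small constant $\epsilon\le1/2$, set

$$\kappa_\ell=\min(\ell,V),\qquad a_\ell=\epsilon\,\ell d_\ell/\kappa_\ell^2,\qquad1\le\ell\le n.$$

For $\epsilon$ small enough, $\sum_{\ell\ge1}a_\ell\kappa_\ell\le\epsilon(\rho_1+1)\le1/2$. Define

$$\kappa_0=1,\qquad a_0=1-\sum_{\ell\ge1}a_\ell\kappa_\ell,\qquad Q=\sum_{\ell\ge0}a_\ell\kappa_\ell^2\ \ge\ \epsilon V.$$

Let $\varphi$ be supported in $J$, with $|\varphi|\le\epsilon/2$. Put

$$a_\ell(t)=a_\ell\{1+\kappa_\ell\varphi(t)/Q\}\in[a_\ell/2,\ 3a_\ell/2].$$

Up to time $T$, each component suffers fatal individual shocks at rate $a_0(t)$. Each run of $\ell$ consecutive components is also hit at rate $a_\ell(t)$, and such a hit destroys each member independently with probability $\kappa_\ell/\ell$. After time $T$ there are only individual shocks, at rate one.

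This is a stationary Marshall–Olkin model. Its failure rate is $\sum_{\ell\ge0}a_\ell(t)\kappa_\ell=1+\varphi(t)$. Shocks hitting both $0$ and $k\ge1$ occur at rate

$$\sum_{\ell>k}(\ell-k)a_\ell(t)(\kappa_\ell/\ell)^2\le\tfrac32\epsilon\rho_k.$$

Hence $\log R_k\le\frac32\epsilon T\rho_k$. Since $EX_0\le2$, the identity in (2.2) gives $\mathrm{Cov}(X_0,X_k)\le4(e^{3\epsilon T\rho_k/2}-1)$. This is at most $\rho_k$ when $\epsilon$ is small enough, depending only on $T$ and $\rho_1$.

The sample is a function of the shock processes of the runs which meet $\{1,\dots,n\}$, and of marks whose law does not involve $\varphi$. There are at most $2n$ such runs for each $\ell$. The Kullback–Leibler divergence between Poisson processes of rates $a$ and $\tilde a$ is at most $\int(a-\tilde a)^2/\tilde a$. So the divergence between the samples for $\varphi$ and $\tilde\varphi$ is at most

$$4n\sum_{\ell\ge0}\frac{a_\ell\kappa_\ell^2}{Q^2}\|\varphi-\tilde\varphi\|_2^2\le\frac{4n}{\epsilon V}\|\varphi-\tilde\varphi\|_2^2.\tag{5.3}$$

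Choose a smooth nonzero $\psi$ supported in $(0,1)$, put $N=\lfloor(\beta-\alpha)/h\rfloor$, and take

$$\varphi(t)=\delta h^s\sum_{l=0}^{N-1}\theta_l\,\psi\Big(\frac{t-\alpha}h-l\Big),\qquad\theta\in\{0,1\}^N.$$

For small fixed $\delta$, all these models belong to $\mathcal P$. By (5.3), two models differing in one $\theta_l$ have divergence at most $4\delta^2\|\psi\|_2^2/\epsilon$, which is bounded in $n$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) bounds the minimax risk below by a positive constant times $Nh^{2s+1}\asymp h^{2s}$. □

## REFERENCES

Acciaio, B., Beiglböck, M., Penkner, F., Schachermayer, W. and Temme, J. (2013). A trajectorial interpretation of Doob's martingale inequalities, *Ann. Appl. Probab.*, **23**, 1494–1505.

Anevski, D. and Hössjer, O. (2006). A general asymptotic scheme for inference under order restrictions, *Ann. Statist.*, **34**, 1874–1930.

Bagai, I. and Prakasa Rao, B. L. S. (1995). Kernel-type density and failure rate estimation for associated sequences, *Ann. Inst. Statist. Math.*, **47**, 253–266.

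Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields, *Ann. Probab.*, **10**, 1047–1050.

Dedecker, J. and Prieur, C. (2005). New dependence coefficients. Examples and applications to statistics, *Probab. Theory Related Fields*, **132**, 203–236.

Demichev, V. (2015). On the invariance principle for empirical processes of associated sequences, arXiv:1509.07602.

Dombry, C. and Eyi-Minko, F. (2012). Strong mixing properties of max-infinitely divisible random fields, *Stochastic Process. Appl.*, **122**, 3790–3811.

Guessoum, Z. and Tatachak, A. (2020). On kernel hazard rate function estimate for associated and left truncated data, *REVSTAT*, **18**, 337–355.

Harris, R. (1970). A multivariate definition for increasing hazard rate distribution functions, *Ann. Math. Statist.*, **41**, 713–717.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I, *J. Multivariate Anal.*, **10**, 467–498.

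Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*, Cambridge University Press, Cambridge.

Liggett, T. M. (2006). Conditional association and spin systems, *ALEA*, **1**, 1–19.

Louhichi, S. (2000). Weak convergence for empirical processes of associated sequences, *Ann. Inst. H. Poincaré Probab. Statist.*, **36**, 547–567.

Marshall, A. W. and Olkin, I. (1967). A multivariate exponential distribution, *J. Amer. Statist. Assoc.*, **62**, 30–44.

Masry, E. (2002). Multivariate probability density estimation for associated processes: strong consistency and rates, *Statist. Probab. Lett.*, **58**, 205–219.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities, *Comm. Math. Phys.*, **74**, 119–128.

Newman, C. M. and Wright, A. L. (1982). Associated random variables and martingale inequalities, *Z. Wahrsch. Verw. Gebiete*, **59**, 361–371.

Oliveira, P. E. (2002). Density estimation for associated sampling: a point process influenced approach, *J. Nonparametr. Statist.*, **14**, 495–509.

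Prakasa Rao, B. L. S. (1970). Estimation for distributions with monotone failure rate, *Ann. Math. Statist.*, **41**, 507–519.

Roussas, G. G. (1991). Kernel estimates under association: strong uniform consistency, *Statist. Probab. Lett.*, **12**, 393–403.

Roussas, G. G. (2000). Asymptotic normality of the kernel estimate of a probability density function under association, *Statist. Probab. Lett.*, **50**, 1–12.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.

van den Berg, J., Häggström, O. and Kahn, J. (2006). Some conditional correlation inequalities for percolation and related processes, *Random Structures Algorithms*, **29**, 417–435.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer, New York.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation, *Probab. Theory Related Fields*, **107**, 467–492.
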